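# Regularity of optimal controls of elliptic variational-hemivariational inequalities with relaxed monotone laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider distributed control of the Dirichlet Laplacian perturbed by an arbitrary scalar maximal monotone graph and a Lipschitz nonmonotone term. The control is unconstrained and has quadratic cost, the data are sufficiently regular, and the state need not be unique. In every dimension we prove that locally optimal states are $C^{1,1}$ in the interior. Off the critical set of the state, measured from the obstacle, the control is locally Lipschitz continuous and the adjoint multiplier is explicit. The main result is that in two dimensions every locally optimal control is continuous, with no assumption on the level sets of the state. For the obstacle problem with smooth data we show that this is sharp: in the plane there is no common modulus of continuity, and in dimensions three and higher the unique optimal control can be discontinuous.

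**Keywords:** Hemivariational inequality, optimality system, regularity of optimal controls, obstacle problem

**AMS Subject Classifications** 49N60, 49J40, 49K20, 35R35

## 1. Introduction

Optimality systems for variational inequalities are commonly derived by smoothing the state equation and passing to the limit [1]. The adjoint equation then contains a term known only as a weak limit, and the regularity of the optimal control depends on this term. We study it for the following problem, called (OP).

Minimize

$$G(y,u)=\int_\Omega g(x,y)\,dx+\frac12\int_\Omega u^2\,dx \tag{1.1}$$

subject to

$$\begin{cases}-\Delta y+\gamma(y-\psi)+b(x,y)\ni f+u&\text{in }\Omega\subset\mathbb R^N,\\ y=0&\text{on }\partial\Omega.\end{cases}\tag{1.2}$$

Here $\gamma$ is a maximal monotone graph in $\mathbb R\times\mathbb R$, $b$ and $f$ are Lipschitz continuous, $\psi\in W^{3,\infty}(\Omega)$, and $g$ is locally Lipschitz in $y$ with at most quadratic growth. A weight on the control cost can be absorbed into $g$.

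For example, let $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous with $\partial\phi(0)\ne\emptyset$. Let $j$ be a primitive of a relaxed monotone function $\beta$, meaning that $\beta(s)+m_0s$ is nondecreasing for some $m_0$. Take $\gamma=\partial\phi+\overline\partial j+m_0\,\mathrm{id}$, $b=-m_0s$ and $\psi=0$, where $\overline\partial$ is the Clarke gradient. Then (1.2) is the variational-hemivariational inequality

$$\int_\Omega\big[\nabla y\cdot\nabla(v-y)+j^0(y;v-y)+\phi(v)-\phi(y)\big]dx\ge\int_\Omega(f+u)(v-y)\,dx\quad\forall v\in H_0^1(\Omega).$$

The law $\beta$ may have a dense set of upward jumps and a Cantor part, and $m_0$ need not be small. The choice $\gamma=\partial I_{[0,\infty)}$ gives the obstacle problem with a nonmonotone perturbation.

Peng and Kunisch [2] derived an optimality system for variational-hemivariational inequalities under relaxed monotonicity and a smallness condition. For (OP) it reads $p=-u$ and $-\Delta p+\zeta\in\overline\partial g(\cdot,y)$, where $\zeta$ is a weak limit in $H^{-1}(\Omega)$. They ask whether $\zeta$ can be improved [2, Remark 4.7]. Since $\zeta+\Delta u$ is a bounded function, this is a question about the regularity of $u$. For locally optimal pairs of (OP) we obtain the following answers.

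* In every dimension, $y\in C^{1,1}_{\rm loc}(\Omega)$. Where $\nabla y\ne\nabla\psi$, the control is locally Lipschitz continuous and $\zeta$ is given by a coarea formula (Theorem 3.2).
* If $N=2$, then $u\in C(\overline\Omega)$, and $\zeta$ is a measure of local Kato class (Theorem 4.4, Corollary 4.5).
* For the obstacle problem with $C^\infty$ data, $u$ can violate any prescribed modulus of continuity if $N=2$, and it can be discontinuous if $N\ge3$ (Theorem 5.3).

Control constraints, variable leading coefficients and downward jumps of $\beta$ are not covered.

We comment on related work. Strong stationarity for the obstacle problem goes back to Mignot and Puel [3]. For inequalities of the second kind, sensitivity and stationarity results under structural assumptions on the active set are given in [4, 5], and surface terms like those in (3.5) occur in [5]. For $\gamma(s)=\operatorname{sgn}(s)|s|^\alpha$, Christof [6] proves $H^1$ and $L^q$ regularity of the adjoint state and leaves higher regularity open. We know of no earlier general continuity theorem for optimal controls, even for the obstacle problem.

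Eliminating $u$ turns (OP) into a fourth order variational problem. The closest precedents are thus the results on the biharmonic obstacle problem: $C^{1,1}$ regularity by Frehse [7], and planar $C^2$ regularity by Caffarelli and Friedman [8]. Our use of $D^2(y-\psi)-\frac12pI$ is modelled on their work. However, (OP) is nonconvex, and the multiplier of a general graph is not confined to minimum points of $y-\psi$. Moreover, first order conditions do not imply continuity (Example 5.4). Our proof shows that a discontinuity forces the state to be strictly concave in one direction at a suitably chosen scale. At that scale, lowering the state by a finite amount reduces the cost.

Section 2 collects the hypotheses and known tools. Section 3 contains the approximation and the results valid in all dimensions. Section 4 proves continuity in the plane, and Section 5 treats the obstacle problem.

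## 2. Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with smooth boundary. Put $V=H_0^1(\Omega)$ and $H=L^2(\Omega)$, and let $\|\cdot\|$ be the norm of $H$. We write $h_E$ for the mean of $h$ over $E$. We fix a smooth function $\eta:[0,\infty)\to[0,1]$ with $\eta=1$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$. The following hypotheses hold throughout.

**H($\gamma$)** $\gamma$ is maximal monotone, $\psi\in W^{3,\infty}(\Omega)$, and $-\psi(\partial\Omega)\subset D(\gamma)$.

**H($b$)** $b$ is locally Lipschitz on $\overline\Omega\times\mathbb R$, $|b(x,s)-b(x,t)|\le L|s-t|$, and $f\in W^{1,\infty}(\Omega)$.

**H($g$)** $g$ is measurable in $x$, $g(\cdot,0)\in L^1(\Omega)$, and $|g(x,s)-g(x,t)|\le L(1+|s|+|t|)|s-t|$.

A pair $(y,u)\in(H^2(\Omega)\cap V)\times H$ is *admissible* if

$$\xi:=f+u+\Delta y-b(\cdot,y)\in\gamma(y-\psi)\quad\text{a.e. in }\Omega.$$

It is *locally optimal* if, for some $\delta>0$, it minimizes $G$ among the admissible pairs $(\tilde y,\tilde u)$ with $\|\tilde y-y\|+\|\tilde u-u\|\le\delta$.

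For $0<\varepsilon\le1$, let $\gamma_\varepsilon$ be the Yosida approximation of $\gamma$, mollified at scale $\varepsilon^2$. It is smooth, nondecreasing and Lipschitz, and the mollification changes it by at most $\varepsilon$. Hence, if $w_\varepsilon\to w$ in $H$ and $\gamma_\varepsilon(w_\varepsilon)\to\xi$ weakly in $H$, then $\xi\in\gamma(w)$ a.e.; see [1]. The next estimate is classical.

**Lemma 2.1.** *If $z\in V$ and $-\Delta z+\gamma_\varepsilon(z-\psi)=h\in L^q(\Omega)$ with $2\le q\le\infty$, then $\|\gamma_\varepsilon(z-\psi)\|_{L^q}\le\|h\|_{L^q}+C$, with $C$ independent of $\varepsilon$ and $h$.*

*Proof.* By H($\gamma$), $|\gamma_\varepsilon|\le M$ on $-\psi(\partial\Omega)$, uniformly in $\varepsilon$. Put $v=\gamma_\varepsilon(z-\psi)$. For finite $q$, test with $\operatorname{sgn}(v)\min\{(|v|-M)^+,n\}^{q-1}\in V$, which is a nondecreasing function of $z-\psi$. Letting $n\to\infty$ gives $\|(|v|-M)^+\|_{L^q}\le\|h+\Delta\psi\|_{L^q}$. The case $q=\infty$ follows in the limit. □

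**Lemma 2.2.** *Let $z\in C^1(B_R(a))$ satisfy $z(a)=0$, $|z|\le M$ and $\Delta z^\pm\ge-M$. Then $|\nabla z(a)|\le C(N,R)M$.*

This follows from the theorem of Caffarelli, Jerison and Kenig [9]: if $z_\pm\ge0$ are continuous in $B_1$, $z_+z_-=0$ and $\Delta z_\pm\ge-1$, then

$$\prod_\pm\frac1{s^2}\int_{B_s}\frac{|\nabla z_\pm|^2}{|x|^{N-2}}dx\le C_N\big(1+\|z_+\|^2_{L^2(B_1)}+\|z_-\|^2_{L^2(B_1)}\big)^2,\qquad s\le\tfrac12 .$$

After rescaling, the left side for $z_\pm=z^\pm$ tends to a positive multiple of $|\nabla z(a)|^4$ as $s\to0$.

We also need two planar facts. If $E$ is a disc, or an annulus whose inner radius is at most half its outer radius, then

$$\|h-h_E\|_{L^2(E)}\le C|Dh|(E),\qquad h\in BV(E),\tag{2.1}$$

with an absolute constant. For annuli this follows from the case of the disc by reflecting across the inner circle and cutting off to a constant. In particular, the mean of $|h-h_E|^2$ over $E$ is at most $C\int_E|\nabla h|^2$. Next, if $\Delta h$ is a measure and $B_s=B_s(a)$, Green's formula gives

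$$\frac{d}{ds}h_{B_s}=\frac1{2\pi s^3}\int_{B_s}(s^2-|x-a|^2)\,\Delta h.\tag{2.2}$$

## 3. Approximation results and necessary optimality conditions

In Sections 3 and 4, $(y,u)$ is a locally optimal pair. Put $w=y-\psi$, $p=-u$ and $F=b(\cdot,y)-f-\Delta\psi$, so that

$$\Delta w=\xi+p+F,\qquad \xi\in\gamma(w).\tag{3.1}$$

Let $b_\varepsilon$ and $g_\varepsilon$ be the mollifications of $b$ and $g$ in the second variable. We use the adapted penalization of [1], with the penalty placed on the state only.

**Lemma 3.1.** *Along a sequence $\varepsilon\to0$ there are $y_\varepsilon,p_\varepsilon\in V\cap W^{2,q}(\Omega)$, for all $q<\infty$, with the following properties. Set $w_\varepsilon=y_\varepsilon-\psi$, $\xi_\varepsilon=\gamma_\varepsilon(w_\varepsilon)$ and $\mu_\varepsilon=\gamma_\varepsilon'(w_\varepsilon)\ge0$. Then*

$$\Delta w_\varepsilon=\xi_\varepsilon+p_\varepsilon+F_\varepsilon,\qquad\Delta p_\varepsilon=\mu_\varepsilon p_\varepsilon+k_\varepsilon,\tag{3.2}$$

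*where*

$$F_\varepsilon=b_\varepsilon(\cdot,y_\varepsilon)-f-\Delta\psi,\qquad k_\varepsilon=\partial_sb_\varepsilon(\cdot,y_\varepsilon)p_\varepsilon-\partial_sg_\varepsilon(\cdot,y_\varepsilon)+y-y_\varepsilon.$$

*Uniformly in $\varepsilon$,*

$$|\xi_\varepsilon|+|k_\varepsilon|+|\nabla F_\varepsilon|\le C,\qquad |p_\varepsilon|\le C\operatorname{dist}(\cdot,\partial\Omega),\qquad\int_\Omega\big(|\nabla p_\varepsilon|^2+\mu_\varepsilon|p_\varepsilon|\big)dx\le C.$$

*Moreover, $y_\varepsilon\to y$ in $C^1(\overline\Omega)$, $\xi_\varepsilon\to\xi$ weakly in $H$, and $p_\varepsilon\to p$ strongly in $H$ and weakly in $V$.*

*Proof.* For $z\in H^2(\Omega)\cap V$ let $U_\varepsilon(z)=-\Delta z+\gamma_\varepsilon(z-\psi)+b_\varepsilon(\cdot,z)-f$. We minimize

$$G_\varepsilon(z)=\int_\Omega g_\varepsilon(x,z)\,dx+\tfrac12\|U_\varepsilon(z)\|^2+\tfrac12\|z-y\|^2$$

under the constraint $\|z-y\|+\|U_\varepsilon(z)-u\|\le\delta$.

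Let $z_\varepsilon\in V$ solve $-\Delta z+\gamma_\varepsilon(z-\psi)=f+u-b(\cdot,y)$. By Lemma 2.1 these functions are bounded in $H^2(\Omega)$. The limiting monotone inclusion has the unique solution $y$. Hence $z_\varepsilon\to y$ and $U_\varepsilon(z_\varepsilon)\to u$ in $H$, and $G_\varepsilon(z_\varepsilon)\to G(y,u)$. For small $\varepsilon$ the feasible sets are therefore nonempty. They are weakly closed and uniformly bounded in $H^2(\Omega)$, so minimizers $y_\varepsilon$ exist. Put $u_\varepsilon=U_\varepsilon(y_\varepsilon)$.

A subsequence of $(y_\varepsilon,u_\varepsilon)$ converges weakly to an admissible pair $(\bar y,\bar u)$ in the $\delta$-neighbourhood of $(y,u)$, and

$$G(\bar y,\bar u)+\tfrac12\|\bar y-y\|^2\le\liminf G_\varepsilon(y_\varepsilon)\le\limsup G_\varepsilon(y_\varepsilon)\le G(y,u).$$

Thus $\bar y=y$ and $\|\bar u\|=\|u\|=\lim\|u_\varepsilon\|$. The pair $(y,(u+\bar u)/2)$ is admissible too, so strict convexity gives $\bar u=u$. Hence $u_\varepsilon\to u$ in $H$, and the constraint is eventually inactive.

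The Euler equation says that $p_\varepsilon=-u_\varepsilon$ is a very weak solution of the second equation in (3.2) with zero boundary values. The right side is in $H$, so $p_\varepsilon\in H^2(\Omega)\cap V$. Kato's inequality gives

$$-\Delta|p_\varepsilon|\le|k_\varepsilon|\le C(1+|p_\varepsilon|+|y_\varepsilon|+|y|).$$

Suppose that $y_\varepsilon$ and $p_\varepsilon$ are bounded in $L^q$, $2\le q<\infty$. Then $y_\varepsilon$ is bounded in $W^{2,q}$ by Lemma 2.1, and $|p_\varepsilon|$ is dominated by a bounded family in $W^{2,q}\cap V$. Finitely many applications of the Sobolev embedding yield the pointwise bounds and the convergence in $C^1(\overline\Omega)$. The integral bound follows by testing the second equation in (3.2) with $p_\varepsilon$ and with approximations of $\operatorname{sgn}p_\varepsilon$. □

Note that $w_\varepsilon\in W^{3,q}_{\rm loc}(\Omega)$. The equation for a derivative of $w_\varepsilon$ contains $\nabla p_\varepsilon$, which is bounded only in $L^2$. This term can be removed exactly. For $a\in\Omega$ and a unit vector $e$, put

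$$\ell(x)=(x-a)\cdot e,\qquad Z_\varepsilon=\partial_ew_\varepsilon-\tfrac12\ell\,p_\varepsilon .$$

Since $\nabla\xi_\varepsilon=\mu_\varepsilon\nabla w_\varepsilon$, (3.2) gives

$$\Delta Z_\varepsilon-\mu_\varepsilon Z_\varepsilon=\partial_eF_\varepsilon-\tfrac12\ell\,k_\varepsilon=O(1).\tag{3.3}$$

**Theorem 3.2.** *Assume H($\gamma$), H($b$) and H($g$), and let $(y,u)$ be locally optimal. Then $y\in C^{1,1}_{\rm loc}(\Omega)$, $p=-u\in V\cap L^\infty(\Omega)$, and*

$$-\Delta p+\zeta=g^*,\qquad\zeta=\sigma+b^*p.\tag{3.4}$$

*Here $\sigma$ is a finite measure, and $b^*,g^*$ are bounded functions with $b^*\in\overline\partial b(\cdot,y)$ and $g^*\in\overline\partial g(\cdot,y)$ a.e. In the open set $\{\nabla w\ne0\}$, $u$ is locally Lipschitz continuous and*

$$\sigma=\frac{p}{|\nabla w|}\int\mathcal H^{N-1}\big|_{\{w=\tau\}}\,d\gamma(\tau),\tag{3.5}$$

*where $d\gamma$ is the Stieltjes measure of $\gamma$ on the interior of $D(\gamma)$.*

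*Proof.* Along a subsequence, let $\sigma$, $b^*$, $g^*$ be the weak star limits of $\mu_\varepsilon p_\varepsilon$, $\partial_sb_\varepsilon(\cdot,y_\varepsilon)$, $\partial_sg_\varepsilon(\cdot,y_\varepsilon)$. Then (3.4) holds. The pointwise cluster values of the last two sequences lie in the respective Clarke gradients. These are intervals, so Mazur's lemma gives the inclusions.

For the $C^{1,1}$ bound we apply an argument of Shahgholian [10] to $Z_\varepsilon$ in place of $\partial_ew_\varepsilon$. By (3.3) and Kato's inequality, $\Delta Z_\varepsilon^\pm\ge-C$. If $e\perp\nabla w_\varepsilon(a)$, then $Z_\varepsilon(a)=0$, and Lemma 2.2 bounds

$$\nabla Z_\varepsilon(a)=D^2w_\varepsilon(a)e-\tfrac12p_\varepsilon(a)e.$$

In a suitable orthonormal basis this controls all entries of $D^2w_\varepsilon(a)$ except one diagonal entry, which is controlled by $\Delta w_\varepsilon$. Hence

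$$D^2w_\varepsilon\text{ is locally bounded in }\Omega,\text{ uniformly in }\varepsilon.\tag{3.6}$$

Now let $\partial_ew(a)>0$. In a small ball about $a$ and for small $\varepsilon$, both $\partial_ew_\varepsilon$ and $Z_\varepsilon$ lie between two positive constants. The quotient $Q_\varepsilon=p_\varepsilon/Z_\varepsilon$ is bounded and satisfies

$$\operatorname{div}(Z_\varepsilon^2\nabla Q_\varepsilon)=Z_\varepsilon\Delta p_\varepsilon-p_\varepsilon\Delta Z_\varepsilon=O(1),\qquad Z_\varepsilon=\frac{\partial_ew_\varepsilon}{1+\ell Q_\varepsilon/2}.$$

The last denominator is bounded away from zero. The De Giorgi–Nash estimate bounds $Q_\varepsilon$, and therefore $Z_\varepsilon$, in some $C^{0,\alpha}_{\rm loc}$. The Schauder estimate for equations in divergence form then bounds $\nabla Q_\varepsilon$ locally; see [11, Theorems 8.24, 8.32]. By (3.6), $p_\varepsilon=Q_\varepsilon Z_\varepsilon$ is uniformly Lipschitz near $a$.

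Finally, near $a$ the nonnegative functions $\partial_e\xi_\varepsilon=\mu_\varepsilon\partial_ew_\varepsilon$ converge to $\partial_e\xi$ as distributions, hence as measures. Thus $\sigma=(p/\partial_ew)\,\partial_e\xi$. There $w$ takes values in the interior of $D(\gamma)$, and its level sets are $C^1$ hypersurfaces. Locally, $\xi$ equals a constant plus $\int\mathbf 1_{\{w>\tau\}}d\gamma(\tau)$, with $\tau$ ranging over a compact interval. Differentiation gives (3.5). □

Kato's inequality also gives $\Delta p^\pm\ge-C$ in the limit. So $p^\pm$ have upper semicontinuous representatives that equal the limits of their means over shrinking balls. Consequently every point of $\Omega$ is a Lebesgue point of $p$. We use this representative from now on.

## 4. Continuity of optimal controls in the plane

Let $N=2$. All discs below have radius at most one and lie in a fixed compact subset of $\Omega$, so that (3.6) applies. Passing to a subsequence, let $\nu$ and $k$ be the weak star limits of

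$$\nu_\varepsilon=\big(|\nabla p_\varepsilon|^2+\mu_\varepsilon p_\varepsilon^2\big)dx$$

and of $k_\varepsilon$. Then

$$\tfrac12\Delta(p^2)=\nu+kp,\qquad\nu\ge|\nabla p|^2dx.\tag{4.1}$$

Since $p$ is bounded, (2.2) shows that $\nu$ has no atoms. For a given centre $a$ we write

$$B_s=B_s(a),\qquad\eta_s(x)=\eta(|x-a|/s),\qquad I(s)=\int p\,\Delta\eta_s\,dx .$$

**Lemma 4.1.** *Let $(E,E')$ be $(B_s,B_{2s})$ or $(B_s\setminus B_{s/2},\,B_{2s}\setminus B_{s/4})$. If $|\nabla w(a)|\le s$ and $p_{E'}\ge c_0>0$, then*

$$\limsup_{\varepsilon\to0}\int_E\big(|\nabla\xi_\varepsilon|+\mu_\varepsilon|Z_\varepsilon|\big)dx\le Cc_0^{-2}\,s\,\nu(\overline{E'}).$$

*Proof.* Let $z$ be $\partial_1w_\varepsilon$, $\partial_2w_\varepsilon$ or $Z_\varepsilon$. We must estimate $\int_E\mu_\varepsilon|z|$. For small $\varepsilon$, (3.2), (3.3) and (3.6) give, in $E'$,

$$|z|\le Cs,\qquad|\nabla z|\le C(1+s|\nabla p_\varepsilon|),\qquad\mu_\varepsilon|z|\le\Delta|z|+C(1+|\nabla p_\varepsilon|).$$

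Put $h=p_\varepsilon-(p_\varepsilon)_{E'}$. Then $c_0^2\le4p_\varepsilon^2+4h^2$ for small $\varepsilon$, and $\int_E\mu_\varepsilon|z|p_\varepsilon^2\le Cs\,\nu_\varepsilon(E')$.

Test the third inequality with $\phi h^2$, where $\phi$ is a cutoff function supported in $E'$, equal to one on $E$, with $|\nabla\phi|\le C/s$. Since $|h|\le C$,

$$\int_E\mu_\varepsilon|z|h^2\le C\int_{E'}(1+s|\nabla h|)\Big(\frac{h^2}s+|h||\nabla h|\Big)\le C\int_{E'}\Big(\frac{h^2}s+s|\nabla h|^2\Big).$$

By Poincaré's inequality this is at most $Cs\,\nu_\varepsilon(E')$. Let $\varepsilon\to0$. □

**Lemma 4.2.** *With $E=B_{2s}\setminus B_s$ we have*

$$|\nabla w(a)|\,|I(s)|\le Cs,\qquad p_E\,I(s)\ge\nu(B_s)-C\nu(E)-Cs^2.$$

*Proof.* Testing $\operatorname{div}(Z_\varepsilon\nabla p_\varepsilon-p_\varepsilon\nabla Z_\varepsilon)=O(1)$ with $\eta_s$ gives

$$\int(Z_\varepsilon\nabla p_\varepsilon-p_\varepsilon\nabla Z_\varepsilon)\cdot\nabla\eta_s=O(s^2).$$

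In $B_{2s}$ we have $Z_\varepsilon=\partial_ew_\varepsilon(a)+O(s)$ and $|\nabla Z_\varepsilon|\le C(1+s|\nabla p_\varepsilon|)$. Also $\int|\nabla\eta_s|\le Cs$ and $\int|\nabla p_\varepsilon||\nabla\eta_s|\le C$. Hence $\partial_ew_\varepsilon(a)\int p_\varepsilon\Delta\eta_s=O(s)$ for every $e$, which proves the first estimate.

The second follows from (4.1), Poincaré's inequality and the identity

$$2p_EI(s)=\int p^2\Delta\eta_s-\int_E(p-p_E)^2\Delta\eta_s.\qquad\square$$

The next lemma will provide a wide annulus whose $\nu$-measure is at most the square of the mass it encloses, up to a logarithmic factor.

**Lemma 4.3.** *Let $\Theta>0$ be nondecreasing on $[t_1,t_2]\subset(0,\infty)$, with $\int_{t_1}^{t_2}\Theta(s)\,ds/s\ge c_1>0$. If $\Theta(t_2)$ is small enough in terms of $c_1$, there are $0<\theta<2\Theta(t_2)$ and $r>0$ such that $[\theta^4r,r/\theta]\subset[t_1,t_2]$, $\theta/2<\Theta\le\theta$ on $[\theta^4r,r/\theta]$, and*

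$$\Theta(r/\theta)-\Theta(\theta^4r)\le C\theta^2|\log\theta|^3.$$

*Proof.* Let $L_n$ be the length, with respect to $ds/s$, of the interval $J_n=\{2^{-n-1}<\Theta\le2^{-n}\}$. These intervals are empty for $n<n_0$, where $n_0$ is so large that

$$\sum_{n\ge n_0}n^{-2}<c_1\le\sum_{n\ge n_0}2^{-n}L_n.$$

Thus $L_n>2^n/n^2$ for some $n\ge n_0$. Put $\theta=2^{-n}$. Then $J_n$ contains at least $c\,2^n/n^3$ disjoint intervals of the form $[\theta^4r,r/\theta]$. The increments of $\Theta$ over them add up to at most $\theta$, so one of them is as required. □

**Theorem 4.4.** *Let $N=2$ and assume H($\gamma$), H($b$) and H($g$). If $(y,u)$ is locally optimal for (OP), then $u\in C(\overline\Omega)$.*

*Proof.* Continuity at the boundary follows from $|p|\le C\operatorname{dist}(\cdot,\partial\Omega)$. Suppose that $p$ is discontinuous at $0\in\Omega$. Since $|p|$ is upper semicontinuous, $m:=p(0)\ne0$. The class of problems (OP) is invariant under $(y,u)\mapsto(-y,-u)$, so we may assume $m>0$. As $p^+$ is upper semicontinuous, there are $\kappa\in(0,m/4)$ and points $a_j\to0$ with $p(a_j)<m-2\kappa$.

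We omit the index $j$ and pass to subsequences freely. Limits refer to $j\to\infty$, and constants are independent of $j$. Put

$$d=|a|,\qquad e=a/d\to e_*,\qquad\Theta(s)=\nu(B_s)+s .$$

For every fixed $R\ge1$ we have $\Theta(Rd)\to0$, because $\nu$ has no atoms. Since $0$ is a Lebesgue point, $p_{B_s}\to m$ uniformly for $d\le s\le Rd$. By (2.1) and (4.1),

$$\big(|p-p_{B_s}|^2\big)_{B_s}\le C\Theta(s).\tag{4.2}$$

Let $t_1$ be the largest $s<d$ with $p_{B_s}=m-2\kappa$. Let $t_2\in(t_1,d)$ be the smallest $s>t_1$ with $p_{B_s}=m-\kappa$. For $t_1\le s\le Rd$ and large $j$ we have $p_{B_{2s}}\ge m/2$. By (4.2), the means of $p$ occurring in Lemmas 4.1 and 4.2 are then at least $m/4$.

From (2.2), (4.1) and (4.2) we get

$$(m-\kappa)^2-(m-2\kappa)^2-o(1)\le C\int_{t_1}^{t_2}\Theta(s)\,\frac{ds}s .$$

Choose $\theta\to0$ and $r$ by Lemma 4.3, and put $\lambda=\theta^2|\log\theta|^3$. Then

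$$\nu(B_{r/\theta}\setminus B_{\theta^4r})+r/\theta\le C\lambda,\qquad p_{B_r}\to m_1\le m-\kappa.\tag{4.3}$$

The second estimate of Lemma 4.2, followed by the first with $s=\theta^4r$, gives

$$I(s)\ge c\theta\quad\text{for }\theta^4r\le s\le r,\qquad|\nabla w(a)|\le C\theta^3r.\tag{4.4}$$

In particular $\nabla w(0)=0$, and Lemma 4.1 applies whenever $\theta^2r\le s\le Rd$.

Applied to discs, Lemma 4.1 gives $|D\xi|(B_s)\le Cs\,\Theta(4s)$. With (2.1), (3.1) and (4.2), this yields

$$\|\Delta w-(\Delta w)_{B_s}\|_{L^2(B_s)}\le Cs\,\Theta(4s)^{1/2},\qquad r\le s\le Rd.\tag{4.5}$$

Applied to dyadic annuli and combined with (4.3), it gives

$$|D\xi|\big(B_{Rr}\setminus\overline B_{\theta^2r}\big)\le CRr\lambda.\tag{4.6}$$

Let $W_s(x)=s^{-2}\big(w(a+sx)-w(a)\big)$. The functions $W_d$ and $W_r$ have uniformly bounded Hessians, and their gradients at the origin tend to zero. They therefore converge in $C^1_{\rm loc}(\mathbb R^2)$. By (4.5) the limits have constant Laplacians. By Liouville's theorem they are quadratic forms,

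$$W_d\to\tfrac12x\cdot A_0x,\qquad W_r\to\tfrac12x\cdot A_1x,$$

with symmetric matrices $A_0,A_1$. Since $\nabla W_d(-e)=0$, we have $A_0e_*=0$. We now establish three claims.

**Claim 1:** $e_*\cdot A_1e_*\le-\kappa/2$.

Apply (2.2) to $\nabla Z_\varepsilon$ and integrate by parts, which is justified by mollification. This gives

$$\frac d{ds}(\nabla Z_\varepsilon)_{B_s}=\frac1{\pi s^3}\int_{B_s}(x-a)\,\Delta Z_\varepsilon\,dx.$$

Consequently,

$$\big|(\nabla Z_\varepsilon)_{B_d}-(\nabla Z_\varepsilon)_{B_r}\big|\le\int_{B_d}\frac{|\Delta Z_\varepsilon|}{\max\{r,|x-a|\}}\,dx.$$

Cover $B_d$ by $B_r$ and the annuli $B_s\setminus B_{s/2}$ with $s=2^{-i}d\ge r$. By (3.3) and Lemma 4.1, each piece contributes at most $C(\nu(\overline{E'})+s)$ as $\varepsilon\to0$. The sets $\overline{E'}$ have bounded overlap. Hence $Z=\partial_ew-\frac12\ell p$ satisfies

$$\big|(\nabla Z)_{B_d}-(\nabla Z)_{B_r}\big|\le C\Theta(4d)\to0.$$

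On the other hand, $|(\ell\nabla p)_{B_s}|\le C\Theta(s)^{1/2}$, so

$$(\nabla Z)_{B_s}=(D^2w)_{B_s}e-\tfrac12p_{B_s}e+O\big(\Theta(s)^{1/2}\big).$$

Taking $s=r$ and $s=d$, we obtain $A_1e_*-\frac12m_1e_*=A_0e_*-\frac12me_*$. Thus $A_1e_*=-\frac12(m-m_1)e_*$, and the claim follows from (4.3).

**Claim 2:** For all $\tau\in\mathbb R$, $\;\big|B_{2r}\cap\{\tau\le w\le\tau+\theta r^2\}\big|\le C\theta^{1/12}r^2$.

Take $s=\theta^{-1/6}r$, so that $\Theta(4s)\le\theta$. In $B_s$ write

$$w=h+\tfrac14(\Delta w)_{B_s}|x-a|^2+v,$$

with $h$ harmonic and $v\in H_0^1(B_s)$. By (4.5),

$$|v|\le Cs\|\Delta v\|_{L^2(B_s)}\le Cs^2\theta^{1/2}=C\theta^{1/6}r^2.$$

Since $|h-w(a)|\le Cs^2$ in $B_s$, we have $|D^3h|\le C/s$ in $B_{2r}$. Hence there is a polynomial $q$ of degree at most two with $|W_r-q|\le C\theta^{1/6}$ for $|x|\le2$.

By Claim 1, $\partial_{e_*}^2q\le-\kappa/4$ for large $j$. On each line parallel to $e_*$, the set where $q$ lies in a given interval of length $C\theta^{1/6}$ therefore has length at most $C\theta^{1/12}$. Fubini's theorem proves the claim.

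**Claim 3:** Let $0<t\le\theta r^2$ and $\tilde w=w-t\eta_r$. There is $\tilde\xi\in\gamma(\tilde w)$, equal to $\xi$ outside $B_{2r}$, with

$$0\le\xi-\tilde\xi\le C,\qquad\int_\Omega(\xi-\tilde\xi)\,dx=o(\theta^2r^2).$$

By Claim 1 there are a fixed $R$ and a disc $K\subset B_{Rr}\setminus B_{2r}$ of radius $r$ such that, for large $j$,

$$\sup_Kw<\inf_{B_{2r}}w-r^2.$$

Where $\eta_r(x)>0$, the value $\tilde w(x)$ lies strictly between $\sup_Kw$ and $w(x)$. It thus belongs to the interior of $D(\gamma)$. At these points let $\tilde\xi$ be the element of $\gamma(\tilde w)$ of least modulus, and put $\tilde\xi=\xi$ elsewhere. Monotonicity gives $-\|\xi\|_{L^\infty}\le\tilde\xi\le\xi$.

Let $E=B_{Rr}\setminus\overline B_{\theta^2r}$, and for $l\in\mathbb R$ let $S_l=E\cap\{\tilde\xi<l<\xi\}$. Suppose $|S_l|>0$. The range of $\gamma$ is an interval, so $l\in\gamma(\tau)$ for some $\tau$. Then $\tilde w\le\tau\le w$ a.e. in $S_l$, and Claim 2 gives

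$$|S_l|^{1/2}\le C\theta^{1/24}r.$$

Moreover, $w<\tau$ in $K$, so $\xi\le l$ a.e. in $K$. Thus $\mathbf 1_{\{\xi>l\}}$ vanishes on a fixed fraction of $E$, and (2.1) gives

$$|S_l|^{1/2}\le|E\cap\{\xi>l\}|^{1/2}\le C\,|D\mathbf 1_{\{\xi>l\}}|(E).$$

Multiply these two estimates and integrate in $l$. The coarea formula and (4.6) yield

$$\int_E(\xi-\tilde\xi)\,dx=\int_{\mathbb R}|S_l|\,dl\le C\theta^{1/24}r\,|D\xi|(E)\le C\theta^{1/24}\lambda r^2=o(\theta^2r^2).$$

The disc $B_{\theta^2r}$ contributes at most $C\theta^4r^2$. This proves the claim.

To conclude, take $t=\iota\theta r^2$ with a fixed $\iota\in(0,1)$. Define

$$\tilde y=y-t\eta_r,\qquad\tilde p=p-t\Delta\eta_r+(\xi-\tilde\xi)+b(\cdot,y)-b(\cdot,\tilde y).$$

By (3.1) the pair $(\tilde y,-\tilde p)$ is admissible, and it converges to $(y,u)$ in $H\times H$. For large $j$, local optimality gives

$$0\le G(\tilde y,-\tilde p)-G(y,u)\le-tI(r)+C\frac{t^2}{r^2}+C\int_\Omega(\xi-\tilde\xi)\,dx+Ctr^2 .$$

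By (4.3), (4.4) and Claim 3, the right side is at most $\big(-c\iota+C\iota^2+o(1)\big)\theta^2r^2$, with $c,C$ independent of $\iota$. For small $\iota$ this is a contradiction. □

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, the multiplier $\zeta$ in (3.4) is of local Kato class: for every compact $K\subset\Omega$,*

$$\lim_{s\to0}\ \sup_{x\in K}\int_{B_s(x)}\log\frac1{|x-z|}\,d|\zeta|(z)=0.$$

*In the open set $\{p\ne0\}$ we have $\zeta=p\mu+b^*p$ with a nonnegative Radon measure $\mu$.*

*Proof.* The measures $\sigma_\pm=\Delta p^\pm+C\,dx$ are nonnegative, and $|\zeta|\le\sigma_++\sigma_-+C'dx$. By Theorem 4.4 their local logarithmic potentials are continuous. By Dini's theorem, $\int\log^+(s/|x-z|)\,d\sigma_\pm(z)\to0$ uniformly on $K$. Since $\log(1/|x-z|)\le2\log(s/|x-z|)$ for $|x-z|\le s^2$, the first assertion follows.

Passing to the limit in $\Delta p_\varepsilon^+\ge k_\varepsilon\mathbf 1_{\{p_\varepsilon>0\}}$ gives $\sigma=\Delta p-k\ge0$ in $\{p>0\}$. Likewise $\sigma\le0$ in $\{p<0\}$. Take $\mu=\sigma/p$. □

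## 5. Optimal control of the obstacle problem: sharpness

In this section $\gamma=\partial I_{[0,\infty)}$ and $\psi=b=0$. Except in Example 5.4, the cost is of tracking type, $g(x,s)=\frac12(s-y_d(x))^2$. We begin with a sufficient condition for global optimality. For related conditions see [12].

**Lemma 5.1.** *Let $O\subset\Omega$ be open. Let $y,p\in H_0^1(O)\cap C^\infty(O)$ be nonnegative and extended by zero, with $y\in H^2(\Omega)$. Let $F,\Gamma\in C_c^\infty(\Omega)$ be nonnegative a.e. in $\Omega\setminus O$, and suppose that*

$$\Delta y=p+F,\qquad\Delta p+y+\Gamma=0\quad\text{in }O.\tag{5.1}$$

*Then $(y,-p)$ is the unique global minimizer of (OP) for $f=-F$ and $y_d=-\Gamma$.*

*Proof.* The pair is admissible with $\xi=-F\mathbf 1_{\Omega\setminus O}$, and $p\xi=0$. Put $\sigma=\Delta p+y+\Gamma\in V^*$. Then $\langle\sigma,y\rangle=0$. Test the second equation in (5.1) with $\phi\min\{np,1\}$, where $0\le\phi\in C_c^\infty(\Omega)$, and let $n\to\infty$. This gives $\sigma\ge(y+\Gamma)\mathbf 1_{\{p=0\}}$. The right side is nonnegative a.e. outside $O$. It vanishes a.e. in $O$, because $\Delta p=0$ a.e. on $O\cap\{p=0\}$. Hence $\sigma\ge0$.

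Any admissible pair $(\tilde y,-\tilde p)$ has $\tilde y\ge0$ and $\tilde\xi\le0$, and

$$G(\tilde y,-\tilde p)-G(y,-p)=\tfrac12\|\tilde y-y\|^2+\tfrac12\|\tilde p-p\|^2+\langle\sigma,\tilde y\rangle-\int_\Omega p\,\tilde\xi\,dx.$$

The last two contributions are nonnegative. □

The contact sets in our examples are modelled on Lebesgue's spine. Write $x=(x',z)\in\mathbb R^2\times\mathbb R^{N-2}$ and $r=|x'|$. Let $\mathcal C$ be a family of functions $c:\mathbb R^{N-2}\to[0,1]$ that is bounded in $C^n$ for every $n$. If $N=2$, its members are constants. For $c\in\mathcal C$ put

$$\rho=e^{-1/c}\quad(\rho=0\text{ where }c=0),\qquad P_0=1+c\log r .$$

Thus $P_0=c\log(r/\rho)$ where $c>0$.

**Lemma 5.2.** *There are $r_0\in(0,1)$ and constants $C_n$ with the following property. For every $c\in\mathcal C$ there exist $Y,P\in C^\infty(\{0<r<1\})$ and $F_0,\Gamma_0\in C^\infty(\{r<1\})$ such that:*

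(i) *$\Delta Y=P+F_0$ and $\Delta P+Y+\Gamma_0=0$ for $\rho<r<1$;*

(ii) *$|D^nF_0|+|D^n\Gamma_0|\le C_n$, and $F_0,\Gamma_0\ge\frac12$ for $r\le r_0$;*

(iii) *$|D^nY|+|D^n(P-P_0)|\le C_nr^{3/2-n}$ for $\rho<r<1$;*

(iv) *$Y=\partial_rY=P=0$ for $r=\rho>0$, and $Y,P>0$ for $\rho<r\le r_0$;*

(v) *$Y$ and $P$ extend smoothly across $\{r=0\}$ outside the support of $c$.*

*Proof.* Let $\mathcal A_k$ be the linear span of the expressions

$$\alpha\,r^{2i}\rho^{2j}(\log r)^n(\log\rho)^l,\qquad i+j=k,\quad n\in\{0,1\}.$$

Here $i,j,l$ are nonnegative integers, $l=0$ if $j=0$, and $\alpha$ is a polynomial in $c$ and its derivatives. Terms with $j\ge1$ are zero where $c=0$. All these functions are smooth for $r>0$.

Since $\nabla_z\log\rho=(\log\rho)^2\nabla c$, differentiation in $z$ preserves $\mathcal A_k$. Therefore each $h\in\mathcal A_k$ satisfies, uniformly in $c$,

$$|D^nh|\le C_{h,n}\,r^{2k-1/2-n}\quad\text{in }Q:=\{0<r<1,\ r\ge\rho/2\}.\tag{5.2}$$

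Define

$$Th(r,z)=\int_\rho^rs\log(r/s)\,h(s,z)\,ds.$$

Then $\Delta_{x'}Th=h$, and $Th=\partial_rTh=0$ at $r=\rho$. Direct integration shows that $T\mathcal A_k\subset\mathcal A_{k+1}$. Starting from $P_0$ and $Y_0=0$, define elements of $\mathcal A_{k+1}$ by

$$Y_{k+1}=T(P_k+\delta_{k0}-\Delta_zY_k),\qquad P_{k+1}=-T(Y_k+\delta_{k0}+\Delta_zP_k),$$

where $\delta_{k0}$ is the Kronecker symbol.

We sum these series by Borel's method:

$$Y=Y_1+\sum_{k\ge2}\eta(r/\epsilon_k)Y_k,\qquad P=P_0+P_1+\sum_{k\ge2}\eta(r/\epsilon_k)P_k.$$

By (5.2) we can choose $\epsilon_k\downarrow0$, independently of $c$, so that the derivatives of order $n\le k$ of the $k$-th summands are at most $2^{-k}r^{k-n}$ in $Q$. This gives (iii) and the boundary conditions in (iv). It also gives (v), since $Y_k$ and $P_k$ are polynomials in $r^2$ outside the support of $c$.

Consider the residuals $R_1=\Delta Y-P-1$ and $R_2=\Delta P+Y+1$. The uncut partial sums up to index $k$ have residuals in $\mathcal A_k$. Hence all derivatives of $R_1$ and $R_2$ are $O(r^M)$ in $Q$ for every $M$. The function $\eta(\rho/r)$ vanishes for $r\le\rho/2$, and its derivatives are bounded by negative powers of $r$. Therefore

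$$F_0=1+\eta(\rho/r)R_1,\qquad\Gamma_0=1-\eta(\rho/r)R_2$$

extend smoothly to $r=0$ with value one. This proves (i) and (ii).

It remains to check positivity. For $\rho<r<1$, the inequality $\log s\ge1-1/s$ gives

$$P_0\ge\frac{r-\rho}{r(1+|\log r|)},\qquad Y_1\ge T1\ge\frac{(r-\rho)^2}6.$$

On the other hand, $|\partial_r(P-P_0)|\le C$ and $|\partial_r^2(Y-Y_1)|\le Cr$. Thus $|P-P_0|\le C(r-\rho)$ and $|Y-Y_1|\le Cr(r-\rho)^2$. Choosing $r_0$ small completes the proof. □

**Theorem 5.3.** *Consider (OP) for the obstacle problem with $\psi=b=0$ and tracking type cost.*

(a) *Let $N\ge3$, and let $\Sigma\subset\mathbb R^{N-2}$ be compact and nowhere dense, with $\{0\}\times\Sigma\subset\Omega$. There are $f,y_d\in C_c^\infty(\Omega)$, with $f<0$ near $\{0\}\times\Sigma$, for which the optimal control is unique and has no representative that is continuous at any point of $\{0\}\times\Sigma$.*

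(b) *Let $N=2$, and let $\omega$ be any modulus of continuity. There are $f,y_d\in C_c^\infty(\Omega)$ for which the optimal control $u$ is unique and the estimate $|u(x)-u(\tilde x)|\le C\omega(|x-\tilde x|)$ fails for every $C$.*

*Proof.* Take $c\in\mathcal C$ and a nonnegative $\phi\in C_c^\infty(\Omega\cap\{r<r_0\})$ that equals one near the closure of $\{0<r\le\rho\}$. Put $y=\phi Y$ and $p=\phi P$ in $O=\Omega\cap\{r>\rho\}$, and extend them by zero. Then (5.1) holds with

$$F=\phi F_0+2\nabla\phi\cdot\nabla Y+Y\Delta\phi,\qquad\Gamma=\phi\Gamma_0-2\nabla\phi\cdot\nabla P-P\Delta\phi.$$

These functions are smooth by (ii) and (v), and they are positive on $\{0<r\le\rho\}$.

By (iv), $p$ and $\nabla y$ are locally Lipschitz in $\{r>0\}$, and $y$ and $p$ vanish on $\{r=\rho>0\}$. Moreover,

$$\int_\rho^1|\partial_rP_0|^2r\,dr=c,\qquad|\nabla_zP_0|\le C|\log r|.$$

The set $\{r=0\}$ has zero capacity. With (iii) we conclude that $y\in H^2(\Omega)$ and $y,p\in H_0^1(O)$. Hence Lemma 5.1 applies.

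(a) Take a bounded open $U\supset\Sigma$ with $\{0\}\times\overline U\subset\Omega$. Take a smooth $c_0$ with values in $[0,1]$ that is positive exactly on $U\setminus\Sigma$. Let $\mathcal C=\{\epsilon c_0:0<\epsilon\le1\}$. For small $\epsilon$ a cutoff $\phi$ as above exists.

Let $z_0\in\Sigma$. Then $p(x',z_0)\to1$ as $x'\to0$, and $p$ is continuous in $O$. On the other hand, $p=0$ in the open set $\{r<\rho\}$. This set meets every neighbourhood of $(0,z_0)$ because $\Sigma$ is nowhere dense. So the essential oscillation of $p$ at $(0,z_0)$ is at least one. Finally, $f=-F_0<0$ near this point.

(b) Choose disjoint closed discs $\overline B_{2s_j}(x_j)\subset\Omega$, with $2s_j<r_0$, that converge to a point $x_0\in\Omega$ lying in none of them. Carry out the construction about $x_j$ with $\phi_j=\eta(|x-x_j|/s_j)$ and a constant $c_j>0$ such that $\sqrt{\rho_j}<s_j$. By (ii) and (iii), the resulting functions satisfy

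$$\|F_j\|_{C^j}+\|\Gamma_j\|_{C^j}+\|y_j\|_{H^2}+\|p_j\|_{H^1}\le M_j,$$

where $M_j$ does not depend on $c_j$. Put $\delta_j=2^{-j}/M_j$. Lemma 5.1 applies to

$$(y,p,F,\Gamma)=\sum_j\delta_j\,(y_j,p_j,F_j,\Gamma_j),\qquad O=\Omega\setminus\Big(\{x_0\}\cup\bigcup_j\overline B_{\rho_j}(x_j)\Big).$$

We have $p(x_j)=0$, while $p(x)=\delta_j\big(\frac12+O(\sqrt{\rho_j})\big)$ for $|x-x_j|=\sqrt{\rho_j}$. It suffices to choose $c_j$ so small that $j\,\omega(\sqrt{\rho_j})\le\delta_j$. □

In these examples $\Delta y$ jumps across $\{r=\rho>0\}$, so $C^{1,1}$ cannot be replaced by $C^2$ in Theorem 3.2. With a logarithmic modulus in (b), the control is not Hölder continuous. It then lies in no $W^{1,q}(\Omega)$ with $q>2$, and $\zeta$ lies in no $W^{-1,q}(\Omega)$ with $q>2$.

Our last example shows that local optimality cannot be replaced by stationarity in Theorem 4.4.

**Example 5.4.** Let $N=2$, and take $x_j,s_j,\phi_j$ and $O$ as in the proof of (b). Put $L_j=\min\{1,-c_j\log|x-x_j|\}$. Let $Y_j=TL_j$ outside $B_{\rho_j}(x_j)$ and $Y_j=0$ inside, with $T$ centred at $x_j$. Let $\phi\in C_c^\infty(\Omega)$ equal one near $x_0$ and on all the discs $B_{2s_j}(x_j)$. Let $y_0\ge0$ be smooth on $\overline\Omega$, with zero set $\partial\Omega\cup\{x_0\}\cup\bigcup_j\overline B_{s_j/2}(x_j)$. Define

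$$y=y_0+\sum_j\phi_jY_j,\qquad p=-\phi+\sum_j\phi_jL_j,$$

$$F=\Delta y_0+\phi+\sum_j(2\nabla\phi_j\cdot\nabla Y_j+Y_j\Delta\phi_j),\qquad\Gamma=\Delta\phi-\sum_j(2\nabla\phi_j\cdot\nabla L_j+L_j\Delta\phi_j).$$

As $c_j\to0$, the $j$-th summands tend to zero in $H^2$, $H^1$, $C^\infty$ and $C^\infty$, respectively. So all four series converge in these spaces if the $c_j$ are small enough.

Take $f=-F$ and $g(x,s)=\Gamma(x)s$. Then $(y,-p)$ is admissible, $\{y>0\}=O$, and $\xi=-1$ a.e. on the contact set. Moreover, $p\in H_0^1(O)$ and $-\Delta p=\Gamma$ in $O$. Thus the pair is strongly stationary in the sense of [3], with strict complementarity. But $p=0$ on the contact discs, whereas $p=-1$ near $x_0$ outside the discs $B_{2s_j}(x_j)$. The control is therefore discontinuous at $x_0$, and by Theorem 4.4 it is not locally optimal.
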